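# Provable Take-K-out Independence: When Many Subspaces Meet at a Large Angle

Claude

*Autonomous unpublished manuscript*

Wang, Xu and Leng [14] call $L$ subspaces *Take-$K$-out independent* if removing any $K$ of them leaves an independent family. They bound the minimax subspace incoherence of such a family by $K/((L-1)\sin\theta)$, where $\theta$ is the *Take-$K$-out angle*. We ask how large this angle can be in the smallest ambient dimension that the property allows. For $K\ge2$ and subspaces of a fixed dimension, it must tend to zero as $L$ grows. Our main result is that it need not do so when their dimension is free: $\sin\theta\ge K^{-CK}$ is attainable for every $L$. As a consequence, we determine the best condition number of a real MDS array code with a fixed number of erasures, up to a constant factor.

Section A states the results, and Sections B, C and D prove the three theorems in turn. Section E gives the consequences, compares them with earlier work, and says what remains open. A table of notation closes the paper.

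## A Problem setup and main results

Throughout, $C$ denotes an absolute constant and $C_K$ a constant depending only on $K$. Both may change from line to line.

### A.1 The Take-K-out angle

**Definition A.1.1** (Take-$K$-out angle). Let $L>K$. For $d$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_L\subset\mathbb R^n$, define $\theta\in[0,\pi/2]$ by

$$\sin\theta=\min\Big\{\operatorname{dist}\Big(x,\sum_{j\notin J\cup\{\ell\}}\mathcal S_j\Big):\ |J|=K,\ \ell\notin J,\ x\in\mathcal S_\ell,\ \|x\|=1\Big\}.$$

In [14, Definition E.3.2], $x$ ranges only over the central dual vectors of a data set. Our angle is therefore a lower bound on theirs for all data on these subspaces.

The family is Take-$K$-out independent exactly when $\theta>0$, which forces $n\ge(L-K)d$. We study the extreme case

$$s(L,K,d)=\sup\{\sin\theta:\ n=(L-K)d\}.$$

### A.2 Guarantees

**Theorem 1** (Arbitrarily many subspaces). *Let $L>K\ge2$.*

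*(a) If $d\ge K^{CL}$, then $s(L,K,d)\ge K^{-CK}$.*

*(b) If $\log d\ge C(K\log L)^3\log(K\log L)$, then $s(L,K,d)\ge(K\log L)^{-CK^2}$.*

**Theorem 2** (Fixed dimension). *Let $K\ge2$ and $d\ge C_K$. For all $L>K$,*

$$s(L,K,d)\ge(\log d)^{-C_K}\,L^{-(\log d)^{-1/4}}.$$

**Theorem 3** (Upper bounds). *For all $L>K\ge1$ and all $d$,*

$$s(L,K,d)^2\le\frac1{K+1}+\frac1{\sqrt{L-K}}.$$

*If $K\ge2$, then also $s(L,K,d)\le25\,(L-K+2)^{-1/d}$.*

So for fixed $K\ge2$ and fixed large $d$, the best angle decays polynomially in $L$. The exponent tends to zero as $d\to\infty$, and the decay disappears if $d$ may grow with $L$.

## B Proof of Theorem 1 (the existence result)

By duality, we need $L$ blocks of columns, any $K$ of which form a well-conditioned square matrix. We build the blocks so that, in case (a), all $\binom LK$ of these matrices are direct sums of copies of one matrix whose size does not depend on $L$. We then verify a spectral gap for its coefficients and use the gap to make it well conditioned.

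### B.1 Reduction to a dual family

**Definition B.1.1** (Regular family). Subspaces $V_1,\dots,V_L\subset\mathbb R^{Kd}$ of dimension $d$ are *$\kappa$-regular* if

$$\max_{i\in J}\|v_i\|\le\kappa\Big\|\sum_{i\in J}v_i\Big\|\qquad\text{for all }|J|\le K,\ v_i\in V_i.$$

If $(V_i)$ and $(V_i')$ are $\kappa$-regular, so is the family of orthogonal sums $(V_i\oplus V_i')$.

**Lemma B.1.1** (Duality). *If a $\kappa$-regular family exists, then $s(L,K,d)\ge(1+K\kappa^2)^{-1/2}$.*

*Proof.* In the orthogonal sum $\bigoplus_iV_i$, let

$$\mathcal N=\Big\{\nu:\sum_i\nu_i=0\text{ in }\mathbb R^{Kd}\Big\}.$$

Any $K$ of the $V_i$ span $\mathbb R^{Kd}$, so $\dim\mathcal N=(L-K)d$. Let $\mathcal S_i$ be the orthogonal projection of the $i$th summand onto $\mathcal N$.

Take $|J|=K$, $\ell\notin J$ and $0\ne\xi\in V_\ell$, and let $x$ be the projection of $\xi$. There is a $\nu\in\mathcal N$ supported on $J\cup\{\ell\}$ with $\nu_\ell=\xi$. Regularity gives $\|\nu\|^2\le(1+K\kappa^2)\|\xi\|^2$.

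This $\nu$ is orthogonal to $\mathcal S_j$ for $j\notin J\cup\{\ell\}$, and $\langle\nu,x\rangle=\|\xi\|^2$. Hence $x\neq0$, so $\dim\mathcal S_\ell=d$. The distance in Definition A.1.1 is at least $\|\xi\|^2/\|\nu\|\ge(1+K\kappa^2)^{-1/2}\|x\|$. $\square$

### B.2 Constructing the dual family

**Definition B.2.1** (Ordered pattern). Let $p$ be prime. An *ordered pattern of width $c$* consists of vectors $\alpha_1,\dots,\alpha_L,\beta_1,\dots,\beta_L\in\mathbb F_p^c$ such that the matrix $A_{ij}=\langle\alpha_i,\beta_j\rangle$ has the following properties.

1. Its diagonal entries are $1$.
2. No entry strictly below the diagonal equals an entry on or above it.
3. Every $K\times K$ principal submatrix is invertible.

We write $T$ for the number of distinct $K\times K$ principal submatrices.

For $\omega\in\mathbb F_p^c$ write $\omega_i=\langle\omega,\beta_i\rangle$. For $x,y\in\mathbb F_p$, define an operator on $\mathbb R^{\mathbb F_p^c}$ by

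$$R_i^{xy}e_\omega=\begin{cases}e_{\omega+(x-y)\alpha_i},&\omega_i=y,\\0,&\text{otherwise.}\end{cases}$$

It maps the basis vectors with $\omega_i=y$ bijectively to those with $\omega_i=x$, and $(R_i^{xy})^T=R_i^{yx}$.

Let $a=(a_g)$ be real $q\times q$ matrices indexed by $g=(k,x,y)\in[K]\times\mathbb F_p^2$. With $d=p^cq$, let $V_i$ be the range of

$$H_i(a)=\frac1{\sqrt{Kp}}\sum_{g=(k,x,y)}e_k\otimes R_i^{xy}\otimes a_g\in\mathbb R^{Kd\times d}.$$

Fix $J$ of size $K$ and relabel it increasingly as $1,\dots,K$. By property 3,

$$\mathbb F_p^c=\operatorname{span}(\alpha_1,\dots,\alpha_K)\oplus\{\omega:\omega_1=\dots=\omega_K=0\},$$

and $(\omega_1,\dots,\omega_K)$ are coordinates on the first summand. The operators $R_1^{xy},\dots,R_K^{xy}$ act only on this summand, where adding $\alpha_i$ means adding row $i$ of $A_{JJ}$. From now on we regard them as operators on $\mathbb R^{\mathbb F_p^K}$.

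Up to row and column permutations, $[H_i(a)]_{i\in J}$ is then a direct sum of copies of

$$M(a)=\sum_gB_g\otimes a_g,\qquad B_{(k,x,y)}=\frac1{\sqrt{Kp}}\,e_k\otimes\big[R_1^{xy}\ \cdots\ R_K^{xy}\big].\tag{B.1}$$

The $B_g$ are square of size $m=Kp^K$, and they depend only on $A_{JJ}$. Thus at most $T$ different tuples $(B_g)$ occur.

### B.3 Mixing condition

For real $m\times m$ matrices $(B_g)$, put $\Phi(X)=\sum_gB_gXB_g^T$ and $\Phi^*(Y)=\sum_gB_g^TYB_g$.

**Definition B.3.1** (Mixing tuple). The tuple is *$(\varepsilon,\gamma)$-mixing* if

① $\Phi(I)=I$;

② $\|\Phi^*(I)-I\|\le\varepsilon$;

③ $\|\Phi^*(Y)\|_F^2\le(1-\gamma)\|Y\|_F^2$ whenever $\operatorname{tr}Y=0$.

**Lemma B.3.1** (Order gives a gap). *If $p\ge16K^6$, the tuple in (B.1) is $(K/\sqrt p,\ 1/(2K^2))$-mixing.*

*Proof.* Define

$$E_{ij}(Y)=\frac1p\sum_{x,y}R_i^{xy}Y(R_j^{xy})^T.$$

Since $E_{ii}(I)=I$, condition ① holds. For a $K\times K$ block matrix $Y$, the $(i,j)$ block of $\Phi^*(Y)$ is $E_{ij}(\bar Y)$, where $\bar Y=K^{-1}\sum_kY_{kk}$.

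We work over $\mathbb C$. Let $\zeta=e^{2\pi\sqrt{-1}/p}$, let $X_i$ be translation by $\alpha_i$, and let $Z_i$ be multiplication by $\zeta^{\omega_i}$. Expanding the indicator of $\omega_i=y$ in characters gives

$$E_{ij}(Y)=\frac1{p^2}\sum_{u,v\in\mathbb F_p}X_i^uZ_i^v\,Y\,Z_j^{-v}X_j^{-u}.\tag{B.2}$$

In particular, $E_{ij}(I)=p^{-1}\sum_uX_i^u\Pi X_j^{-u}$, where $\Pi$ projects onto the basis vectors with $\omega_i=\omega_j$. If $i>j$, then $X_i$ changes $\omega_i-\omega_j$ by $1-A_{ij}\ne0$. The $p$ terms therefore have orthogonal ranges, and $\|E_{ij}(I)\|\le p^{-1/2}$. The case $i<j$ follows by transposition. This proves ②.

For ③, consider the unitary maps $\xi_{ij}(Y)=X_iYX_j^{-1}$ and $\eta_{ij}(Y)=Z_iYZ_j^{-1}$. Their $p$th powers are the identity, and

$$\eta_{kl}\,\xi_{ij}=\zeta^{A_{ik}-A_{jl}}\,\xi_{ij}\,\eta_{kl}.$$

So $\xi_{ij}$ and $\eta_{ij}$ commute. By (B.2), $E_{ij}$ is the orthogonal projection onto their common fixed space.

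Suppose $\operatorname{sgn}(k-i)\ne\operatorname{sgn}(l-j)$, where $\operatorname{sgn}0=0$. By property 2, either $A_{ik}\ne A_{jl}$ or $A_{ki}\ne A_{lj}$. Hence some $U\in\{\xi_{ij},\eta_{ij}\}$ and $W\in\{\xi_{kl},\eta_{kl}\}$ commute up to a primitive $p$th root of unity. The projections onto their fixed spaces satisfy

$$\Pi_U\Pi_W\Pi_U=\frac1p\sum_t\Pi_UW^t\Pi_U=\frac1p\Pi_U.$$

Therefore

$$\|E_{ij}E_{kl}\|\le p^{-1/2}\qquad\text{if }\operatorname{sgn}(k-i)\ne\operatorname{sgn}(l-j).\tag{B.3}$$

Fix $k\in[K]$ and partition $[K]^2\setminus\{(k,k)\}$ into the $K-1$ hooks

$$\{\min(i,j)=r\}\quad(r<k),\qquad\{\max(i,j)=r,\ \min(i,j)\ge k\}\quad(r>k).$$

Each hook has fewer than $2K$ cells, and (B.3) applies to any two distinct cells in it. By considering the block Gram matrix, the sum of its projections has norm at most $1+2K/\sqrt p$. Hence

$$\sum_{i,j}E_{ij}\preceq(K-1)(1+2K/\sqrt p)\,\mathrm{Id}+E_{kk}.\tag{B.4}$$

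The projections $E_{kk}$ commute with each other. A matrix fixed by all of them commutes with every $Z_k$, so it is diagonal. It also commutes with the $X_k$, which generate all translations, so it is scalar. Thus $\sum_kE_{kk}\preceq(K-1)\mathrm{Id}$ on traceless matrices.

Now let $\operatorname{tr}Y=0$. Then $\operatorname{tr}\bar Y=0$ and $\|\bar Y\|_F^2\le\|Y\|_F^2/K$. Averaging (B.4) over $k$ gives

$$\|\Phi^*(Y)\|_F^2=\Big\langle\bar Y,\sum_{i,j}E_{ij}\bar Y\Big\rangle\le\Big(1-\frac1{K^2}+\frac{2K}{\sqrt p}\Big)\|Y\|_F^2.\qquad\square$$

**Remark B.3.1.** Property 2 cannot be dropped. If $A=I$, then $M(a)$ intertwines two representations of the symmetric group on $K$ letters. Their characters at a transposition are $(K-2)p^{K-1}q$ and $Kp^{K-1}q$, so $M(a)$ is singular for every $a$.

### B.4 Smallest singular value for mixing tuples

**Proposition B.4.1** (Well-conditioned substitution). *There are absolute constants $c_0,C_1>0$ with the following property. Suppose*

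$$m\ge2,\qquad0<\gamma<1,\qquad1/m\le\varepsilon\le c_0(\gamma/\log m)^2,\qquad q\ge m^{C_1}.$$

*Consider $T\le e^{m^2}$ tuples of $m\times m$ matrices, all $(\varepsilon,\gamma)$-mixing and all indexed by one set of at most $m$ elements. Then there is a single tuple $a$ of real $q\times q$ matrices for which each of the $T$ matrices $M(a)=\sum_gB_g\otimes a_g$ has condition number at most $(Tq)^C$.*

We use three published results.

**Lemma B.4.1** (Intrinsic freeness [2, Theorem 2.1]). *Let $X=A_0+\sum_\iota z_\iota A_\iota$, with self-adjoint $N\times N$ coefficients and independent standard Gaussians $z_\iota$. Let $X_{\rm free}=A_0\otimes1+\sum_\iota A_\iota\otimes s_\iota$, with $(s_\iota)$ a free semicircular family. Put $\sigma^2=\|\sum_\iota A_\iota^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-u^2}$, every eigenvalue of $X$ lies within*

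$$C\big(\sqrt{v\sigma}\,(\log N)^{3/4}+vu\big)$$

*of the spectrum of $X_{\rm free}$.*

**Lemma B.4.2** (Powers–Størmer [12]). *For positive semidefinite $\rho,\rho'$,*

$$2\operatorname{tr}(\rho^{1/2}\rho'^{1/2})\ge\operatorname{tr}\rho+\operatorname{tr}\rho'-\|\rho-\rho'\|_*.$$

**Lemma B.4.3** (Kellogg [8]). *A real polynomial $F$ of degree at most $\Delta$ satisfies $\sup\|\nabla F\|\le\Delta^2R^{-1}\sup|F|$ on any Euclidean ball of radius $R$.*

*Proof of Proposition B.4.1.* There are five steps. The first three show that near a Gaussian tuple, a small singular value always has a large gradient. The fourth finds a point there that is far from all the singular sets. The fifth converts this distance into a singular value bound.

We take $c_0$ small, so in particular $\varepsilon\le1/100$. Put $t=\sqrt\varepsilon$ and $\Psi=\Phi^*\Phi$, acting on symmetric matrices. Tensor products with identities are suppressed.

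**Step 1: an inequality in the free model.** Let $a^0$ have independent $N(0,1/q)$ entries. Then $M(a^0)=\sum_\iota z_\iota M_\iota$, where $M_\iota$ runs over the matrices $q^{-1/2}B_g\otimes e_ie_j^T$.

Realize $s_\iota=\ell_\iota+\ell_\iota^*$ on the full Fock space, where $\ell_\iota^*\ell_{\iota'}=\delta_{\iota\iota'}$. Then $M_{\rm free}=U_++U_-^*$, with $U_+=\sum M_\iota\otimes\ell_\iota$ and $U_-=\sum M_\iota^T\otimes\ell_\iota$. For $m\times m$ matrices $X,Y$,

$$U_+^*YU_+=\Phi^*(Y),\qquad U_-^*XU_-=\Phi(X).$$

Let $D$ be symmetric with $\|D\|\le1$. Set $X=(I-tD)^{-1}$ and $Y=\Phi(X^{-1})^{-1}$. Both are positive definite with norm at most $2$. The second identity above gives $\|Y^{1/2}U_-^*X^{-1/2}\|=1$. So for every vector $w$,

$$\|\Phi^*(Y)^{1/2}w\|=\|Y^{1/2}U_+w\|\le\|X^{1/2}w\|+\sqrt2\,\|M_{\rm free}w\|.$$

Squaring, with $(x+y)^2\le(1+\varepsilon)x^2+2y^2/\varepsilon$, gives

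$$\Phi^*(Y)\preceq X+2\varepsilon I+\tfrac4\varepsilon M_{\rm free}^*M_{\rm free}.$$

We have $X\preceq I+tD+2\varepsilon I$. Also, since $Z^{-1}\succeq2I-Z$ for $Z\succ0$,

$$\Phi^*(Y)\succeq\Phi^*(2I-\Phi(I))+t\Psi(D)\succeq(1-\varepsilon)I+t\Psi(D).$$

With $Q_D=5\varepsilon I-t(\Psi(D)-D)$, we conclude that

$$Q_D+\tfrac4\varepsilon M_{\rm free}^*M_{\rm free}\succeq0,\qquad\|Q_D\|\le1.\tag{B.5}$$

These estimates remain valid when $\Phi$ and $\Phi^*$ are exchanged. So (B.5) also holds for the transposed tuple, with $\Psi=\Phi\Phi^*$.

**Step 2: transfer to the Gaussian matrix.** Write $M=M(a^0)$. For $Q$ in the set $\mathcal Q=\{Q_D+zI:\|D\|\le1,\ \varepsilon\le z\le1\}$, consider

$$\mathcal L(Q)=\begin{pmatrix}Q&M^T\\M&-\frac\varepsilon8I\end{pmatrix}.$$

For $|y|\le\varepsilon/16$, the Schur complement of $\mathcal L(Q)_{\rm free}-y$ is

$$Q-yI+(\varepsilon/8+y)^{-1}M_{\rm free}^*M_{\rm free}.$$

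By (B.5) it is at least $(\varepsilon/2)I$. Hence the spectrum of $\mathcal L(Q)_{\rm free}$ misses $[-\varepsilon/16,\varepsilon/16]$.

For $\mathcal L(Q)$ we have $\sigma^2\le2$ and $v^2\le(2/q)\sum_g\|B_g\|_F^2=2m/q$. Take an $(\varepsilon/64)$-net of $\mathcal Q$ in spectral norm with at most $(C/\varepsilon)^{m^2}$ points. Apply Lemma B.4.1 with $u=Cm^{3/2}$ at all net points, for all $T$ tuples and their transposes. The total failure probability is at most $1/4$. If $C_1$ is large, the error in that lemma is at most

$$C\big((m/q)^{1/4}\log^{3/4}(2mq)+m^2/\sqrt q\big)\le\varepsilon/32.$$

Also $\|a^0\|_F^2:=\sum_g\|a_g^0\|_F^2\le4mq$ with probability at least $3/4$. Fix an $a^0$ with all these properties.

Then $\mathcal L(Q)$ is invertible for every $Q\in\mathcal Q$. So $Q_D+(8/\varepsilon)M^TM$ has no eigenvalue in $[-1,-\varepsilon]$. Since this matrix is at least $-I$, we obtain

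$$t(\Psi(D)-D)\preceq6\varepsilon I+\tfrac8\varepsilon M^TM\qquad\text{for all }\|D\|\le1.\tag{B.6}$$

**Step 3: a gradient bound.** View a unit vector $w\in\mathbb R^m\otimes\mathbb R^q$ as an $m\times q$ matrix, and put $\rho_w=ww^T$. Suppose $\|Mw\|\le\varepsilon$. Evaluating (B.6) at $w$ and maximizing over $D$ gives

$$\|\Psi(\rho_w)-\rho_w\|_*\le14\sqrt\varepsilon.$$

The same inequality holds with $I/m$ in place of $\rho_w$, because $\|\Psi(I)-I\|\le\varepsilon$.

The map $\Psi$ preserves positivity, so it expands the spectral norm by at most $1+\varepsilon$. It is self-adjoint, so the same holds for the nuclear norm. Its eigenvalues are nonnegative. By ③ its second eigenvalue is at most $1-\gamma$, since $\Phi^*\Phi$ and $\Phi\Phi^*$ have the same spectrum.

Let $k=\lceil\gamma^{-1}\log(100m)\rceil$ and $\rho\in\{\rho_w,I/m\}$. For small $c_0$ we have $(1+\varepsilon)^k\le2$, and so

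$$\|\Psi^k\rho-\rho\|_*\le28k\sqrt\varepsilon\le1/100.$$

The component of $\Psi^k\rho$ orthogonal to a fixed top eigenvector has nuclear norm at most $\sqrt m(1-\gamma)^k\le1/100$.

Thus $\rho_w$ and $I/m$ each lie within $\beta=1/50$ of a multiple of that eigenvector. Comparing traces, the ratio of the two multiples is within $2\beta/(1-\beta)$ of $1$. Hence

$$\|\rho_w-I/m\|_*\le2\beta+\frac{2\beta(1+\beta)}{1-\beta}\le\frac1{10}.$$

The same conclusion holds for unit vectors $v$ with $\|M^Tv\|\le\varepsilon$.

By ②, $\Phi$ expands the nuclear norm by at most $1+\varepsilon$, so $\|\Phi(\rho_w)-I/m\|_*\le1/5$. The linear functional $b\mapsto\langle v,M(b)w\rangle$ has squared norm

$$\sum_g\|v^TB_gw\|_F^2=\operatorname{tr}\big(\rho_v\Phi(\rho_w)\big)\ge\frac1m\Big(\operatorname{tr}\rho_v^{1/2}\Phi(\rho_w)^{1/2}\Big)^2\ge\frac1{4m},$$

by Cauchy–Schwarz and Lemma B.4.2.

Let $\mathcal B$ be the closed Frobenius ball of radius $\varepsilon/2$ about $a^0$, and put $\lambda=1/(2\sqrt m)$. Condition ① implies $\|M(b)\|\le\|b\|_F$. We have proved the following for each of the $T$ tuples.

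> (G) If $a\in\mathcal B$ and unit vectors $v,w$ satisfy $\|M(a)w\|\le\varepsilon/2$ and $\|M(a)^Tv\|\le\varepsilon/2$, then $\langle v,M(b)w\rangle\ge\lambda$ for some $b$ with $\|b\|_F=1$.

**Step 4: a ball of invertible matrices.** None of the polynomials $\det M(a)$ vanishes identically. Otherwise, choose $a$ of maximal rank in the interior of $\mathcal B$. Take unit left and right null vectors $v,w$, and take $b$ from (G). Border the invertible part of $M(a)$ by $v$ and $w$. The corresponding minor of $M(a+\tau b)$ has nonzero derivative at $\tau=0$, which contradicts maximality.

So the product $F$ of the $T$ determinants is a nonzero polynomial of degree $\Delta=Tmq$. Take a closed ball $\mathcal B'\subset\mathcal B$ of radius $r=\varepsilon/(8\Delta^2)$ that contains a maximizer of $|F|$ on $\mathcal B$. By Lemma B.4.3, $|F|\ge\frac12\sup_{\mathcal B}|F|>0$ throughout $\mathcal B'$. Let $a^*$ be the center of $\mathcal B'$.

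**Step 5: the bound at the center.** Suppose $\sigma_{\min}(M(a^*))<\lambda r/2$ for one of the tuples. Minimize

$$f(a)=\sigma_{\min}(M(a))+\tfrac\lambda2\|a-a^*\|_F$$

over $\mathcal B'$. On the boundary $f\ge\lambda r/2>f(a^*)$. So a minimizer $a$ is interior, and $0<\sigma_{\min}(M(a))\le\varepsilon/2$.

Apply (G) to the singular vectors $v,w$ of this singular value. Then

$$\sigma_{\min}(M(a-\tau b))\le\|M(a-\tau b)w\|\le\sigma_{\min}(M(a))-\lambda\tau+O(\tau^2).$$

So $f$ decreases for small $\tau>0$, a contradiction. Therefore

$$\sigma_{\min}(M(a^*))\ge\frac{\varepsilon}{32\sqrt m\,\Delta^2},\qquad\|M(a^*)\|\le2\sqrt{mq}+1.\qquad\square$$

### B.5 Choosing the pattern

The next proposition and Lemma B.1.1 together prove Theorem 1.

**Proposition B.5.1** (Regular families). *Under hypothesis (a) of Theorem 1 there is a $K^{CK}$-regular family. Under hypothesis (b) there is a $(K\log L)^{CK^2}$-regular family.*

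*Proof.* Take an ordered pattern over $\mathbb F_p$. Put $m=Kp^K$, $\varepsilon=K/\sqrt p$ and $\gamma=1/(2K^2)$. Note that $T\le p^{K^2}\le e^{m^2}$. Lemma B.3.1 and Proposition B.4.1 apply once $p\ge K^{C_2}$, for an absolute constant $C_2$.

Let $q$ be the least power of $p$ with $q\ge m^{C_1}$. If $v_i=H_i(a)h_i$ for $i\in J$, then

$$\|v_i\|\le\|M(a)\|\,\|h\|\le\|M(a)\|\,\|M(a)^{-1}\|\,\Big\|\sum_{j\in J}v_j\Big\|.$$

We obtain a $\kappa$-regular family with

$$\kappa\le(Tp^K)^C,\qquad d\text{ a power of }p,\qquad d\le p^{c+CK}.\tag{B.7}$$

The patterns below work for every prime above a threshold $p_0$. Two distinct primes in $(p_0,4p_0]$ give coprime dimensions $d_1,d_2$. Orthogonal sums then give every dimension $d\ge d_1d_2$.

**(a)** Take $\alpha_i=e_i$ and $\beta_j=e_1+\dots+e_j$, so that $A_{ij}=\mathbb 1\{i\le j\}$. Here $c=L$, $T=1$ and $p_0=K^{C_2}$. The claim follows from (B.7).

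**(b)** We compress this pattern. Let $h=\lceil\log_2L\rceil$, and index coordinates by the dyadic intervals of $\{1,\dots,2^h\}$. Let $\bar\alpha_i$ indicate the intervals containing $i$. Let $\bar\beta_j$ indicate those in the dyadic decomposition of $\{1,\dots,j\}$. Both have squared norm at most $h+1$, and $\langle\bar\alpha_i,\bar\beta_j\rangle=\mathbb 1\{i\le j\}$.

Multiply these vectors by a random sign matrix with $c=\lceil CK^2\log^3L\rceil$ rows. Each row contributes to an inner product a term with mean $\mathbb 1\{i\le j\}$ and subexponential norm $O(h)$. By Bernstein's inequality and a union bound, some outcome has integer inner products $N_{ij}$ with

$$\big|N_{ij}/c-\mathbb 1\{i\le j\}\big|\le1/(10K)\qquad\text{for all }i,j.$$

The triangular all-ones matrix has an inverse of norm at most $2$. So every $K\times K$ principal minor of $N$ is a nonzero integer, of absolute value at most $(2cK)^K$. Also, if $i\le j$ and $k>l$, then $N_{ij}N_{kk}-N_{kl}N_{ii}$ is a positive integer at most $8c^2$.

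Let $p>p_0=\max\{K^{C_2},(2cK)^K\}$. Reduce the vectors modulo $p$, and rescale the first set so that $A_{ij}=N_{ij}/N_{ii}$. This is an ordered pattern of width $c$ with $T\le(4c+1)^{K^2}$. Since $p_0\le(K\log L)^{CK}$, the claim again follows from (B.7). $\square$

## C Proof of Theorem 2 (the fixed-dimension result)

The idea is to lengthen a regular family without changing $d$, by placing a contracted copy of the family near each of its members.

### C.1 Lengthening a regular family

**Lemma C.1.1** (Powering). *If there is a $\kappa$-regular family of $K(N+1)$ subspaces, then for every $r\ge1$ there is a $(K\kappa)^{CKr}$-regular family of $N^r$ subspaces of the same dimension.*

*Proof.* Label the subspaces $V_{b,k}$, with $0\le b\le N$ and $k\in[K]$. For $b\ge1$ and $0\le k\le K$, put

$$F_k^b=V_{b,1}+\dots+V_{b,k},\qquad G_k=V_{0,k+1}+\dots+V_{0,K}.$$

If $\sum_bk_b=k$, regularity gives $\mathbb R^{Kd}=\bigoplus_bF^b_{k_b}\oplus G_k$. The components satisfy

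$$\sum_b\|f_b\|\le K\kappa\Big\|\sum_bf_b+g\Big\|.\tag{C.1}$$

Let $O_k=G_{k-1}\cap G_k^\perp$, and let $\Pi_k^b$ be the projection onto $F_k^b$ along $G_k$. Define $U_b$ to equal $\Pi_k^b$ on $O_k$. Applying both sides to $U_bx$, for $x\in O_j$, verifies that

$$U_b^{-1}=\sum_k\operatorname{Proj}_{O_k}(I-\Pi^b_{k-1}).$$

Hence $U_bG_k^\perp=F_k^b$, $\|U_b\|\le K^2\kappa$ and $\|U_b^{-1}\|\le2K^2\kappa$.

Let $\Lambda$ multiply $O_k$ by $\delta^{k-1}$, where $\delta=1/(12K^6\kappa^4)$. To a word $(b_1,\dots,b_r)\in[N]^r$ assign the subspace

$$(U_{b_1}\Lambda)\cdots(U_{b_r}\Lambda)\,O_1.$$

We prove by induction on $r$ that for any $k\le K$ distinct words, the sum $W$ of their subspaces is a complement of $G_k$, and the projection onto $W$ along $G_k$ has norm at most $3K\kappa$. For $r=0$ there is one word and the claim is clear.

For the inductive step, group the words by first letter, with $k_b$ words beginning with $b$. By induction, the sum $W_b'$ associated with their tails is the graph of a map $G_{k_b}^\perp\to G_{k_b}$ of norm at most $3K\kappa$. Applying $\Lambda$ multiplies this bound by $\delta$. Hence

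$$U_b\Lambda W_b'=\{f+\Theta_bf:f\in F^b_{k_b}\},\qquad\|\Theta_b\|\le6K^5\kappa^3\delta=\frac1{2K\kappa}.$$

By (C.1), the map $\sum f_b+g\mapsto\sum(f_b+\Theta_bf_b)+g$ is within $1/2$ of the identity. So every $z$ has a unique expression $\sum w_b+g$ with $w_b\in U_b\Lambda W_b'$ and $g\in G_k$, and

$$\sum_b\|w_b\|\le3K\kappa\|z\|.$$

This completes the induction.

The last inequality also bounds the regularity constants $\kappa_r$. We have $\kappa_0=1$ and

$$\kappa_r\le3K\kappa\,\max_b\|U_b\Lambda\|\,\|(U_b\Lambda)^{-1}\|\ \kappa_{r-1}\le(K\kappa)^{CK}\kappa_{r-1}.\qquad\square$$

### C.2 Choosing the parameters

Take $N=\lfloor\exp((\log d)^{0.3})\rfloor$. For $d\ge C_K$, hypothesis (b) of Theorem 1 holds at length $K(N+1)$. Proposition B.5.1 gives a family of that length with $\kappa\le(\log d)^{C_K}$.

Apply Lemma C.1.1 with $r=\lceil\log L/\log N\rceil$ and keep $L$ of the subspaces. Their regularity constant is at most

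$$(\log d)^{C_K}L^{C_K\log\log d/\log N}\le(\log d)^{C_K}L^{(\log d)^{-1/4}},\tag{C.2}$$

once $d$ is large in terms of $K$. Lemma B.1.1 completes the proof of Theorem 2. $\square$

**Remark C.2.1.** We may instead start from case (a) with $N=\lceil L^{1/r}\rceil$. This gives $s(L,K,d)\ge K^{-CK^2r}$ for $d\ge K^{CKL^{1/r}}$. So for any $\delta>0$, an angle independent of $L$ is attainable with $d=\exp(O(L^\delta))$.

## D Proof of Theorem 3 (the upper bounds)

Fix an arrangement in $\mathbb R^{(L-K)d}$ with $s=\sin\theta>0$. Let $P_j$ be the orthogonal projection onto $\mathcal S_j$.

### D.1 Upper bound via averaging

For a set $J$ of $K+1$ indices, let $\mathcal N_J=(\sum_{j\notin J}\mathcal S_j)^\perp$, which has dimension $d$. For $j\in J$, the projection $\mathcal S_j\to\mathcal N_J$ has all singular values at least $s$. So does its adjoint, that is,

$$\|P_j\nu\|\ge s\|\nu\|\qquad(\nu\in\mathcal N_J,\ j\in J).\tag{D.1}$$

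Relabel the subspaces uniformly at random. Let $Q_r$ project onto $(\mathcal S_1+\dots+\mathcal S_r)^\perp$. The numbers $\mathbb E\operatorname{tr}(P_LQ_r)$ lie in $[0,d]$, so some $r\le L-K-1$ satisfies

$$\mathbb E\operatorname{tr}\big(P_L(Q_r-Q_{r+1})\big)\le\frac d{L-K}.$$

The operator $Q_r-Q_{r+1}$ projects onto $Q_r\mathcal S_{r+1}$, so it dominates $Q_rP_{r+1}Q_r$. By symmetry,

$$\mathbb E\|P_iQ_rP_j\|_F^2\le\frac d{L-K}\qquad\text{for all distinct }i,j>r.$$

Let $J$ consist of the last $K+1$ indices. Then $\mathcal N_J$ lies in the range of $Q_r$. By (D.1), $\sum_{j\in J}Q_rP_jQ_r$ has $d$ eigenvalues of size at least $(K+1)s^2$. So does the block matrix $[P_iQ_rP_j]_{i,j\in J}$, which has the same nonzero eigenvalues.

The block diagonal part of this matrix is at most $I$. Its off-diagonal part therefore has $d$ eigenvalues that are at least $(K+1)s^2-1$. Taking expected squared Frobenius norms gives

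$$d\,\big((K+1)s^2-1\big)_+^2\le\frac{K(K+1)d}{L-K},$$

which implies the first bound.

### D.2 Upper bound via volume

Let $K\ge2$ and keep only $L'=L-K+2$ of the subspaces. The space of relations

$$\mathcal R=\Big\{(v_i):v_i\in\mathcal S_i,\ \sum v_i=0\Big\}$$

has dimension $2d$. Give it the norm $\|v\|=\max_i\|v_i\|$. Each subspace $\mathcal R_j=\{v\in\mathcal R:v_j=0\}$ has dimension $d$.

Let $v\in\mathcal R_j$ and $i\ne j$. Taking out $i$ and $j$ shows that $\|v_i\|\ge s\|v_k\|$ for every $k$. So $v$ is at distance at least $s\|v\|$ from $\mathcal R_i$.

In each shell $\{v\in\mathcal R_j:\frac12\le\|v\|\le1\}$, choose a maximal $(s/2)$-separated set. By volume it has at least $\frac12(2/s)^d$ points. The union of these sets is $(s/2)$-separated in the unit ball of $\mathcal R$, so it has at most $(5/s)^{2d}$ points. Hence $L'\le(25/s)^d$. $\square$

**Example D.2.1** (Sharpness for $K\le2$). For $K=1$, take $V_i=\mathbb R^d$ in Lemma B.1.1 to get $s^2\ge1/2$.

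For $K=2$, take $V_i=\{(h,\Gamma_ih)\}$, where the $\Gamma_i$ are anticommuting real symmetric involutions. This is the classical construction of equi-isoclinic subspaces [11, 4]. Each $(\Gamma_i-\Gamma_j)/\sqrt2$ is an isometry, so every three-term relation has terms of equal norm. The proof of Lemma B.1.1 then gives $s^2\ge1/3$.

In both cases the first bound of Theorem 3 is asymptotically attained.

## E Discussions and consequences

### E.1 Bound of minimax subspace incoherence

For unit data points on the subspaces, the minimax incoherence $\mu$ of [14] is at most

$$\bar\mu=\max_\ell\ \max_{x\in\mathcal S_\ell,\,\|x\|=1}\ \min_{\nu:\,P_\ell\nu=x}\ \max_{j\ne\ell}\|P_j\nu\|.$$

By (D.1), each $(K+1)$-set $J\ni\ell$ supplies a $\nu\in\mathcal N_J$ with $P_\ell\nu=x$ and $\|\nu\|\le1/\sin\theta$. Averaging over $J$, as in [14, Proposition E.3.1], gives

$$\bar\mu\le\frac K{(L-1)\sin\theta}.\tag{E.1}$$

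On the other hand, every dependent family has $\bar\mu\ge1/(L-1)$. To see this, take a nonzero relation $\sum v_j=0$, let $x$ be the direction of its longest term, and pair the relation with $\nu$.

Theorem 1 therefore shows that for every fixed $K$, the estimate (E.1) can attain the optimal order $1/L$ in the minimal ambient dimension. Theorem 3 shows that for $K\ge2$ this requires $d\to\infty$. For lines, the right side of (E.1) then does not even tend to zero.

### E.2 Condition number of real erasure codes

A real MDS array code with $K$ erasures and block size $d$ is a matrix $G=[G_1\cdots G_L]$, with $G_i\in\mathbb R^{(L-K)d\times d}$, in which any $L-K$ blocks form an invertible matrix $G_I$. Let $\operatorname{cond}(G)$ be the largest condition number of these matrices.

**Corollary E.2.1** (Optimal conditioning). *Every such code has $\operatorname{cond}(G)\ge\sqrt{L-K-1}$. For $K\ge2$ and $d\ge K^{CL}$, there is a code with*

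$$\operatorname{cond}(G)\le K^{CK}\sqrt L.$$

*For every $K\ge2$ and $\delta>0$, there is one block size $d(K,\delta)$ that gives $\operatorname{cond}(G)=O_{K,\delta}(L^{1/2+\delta})$ for all $L$.*

*Proof.* For the lower bound, assume $L-K\ge2$ and take a nonzero relation $\sum G_ih_i=0$ among $L-K+1$ blocks. Set aside a block of largest norm. Among the others, delete the index $j$ with least $\|h_j\|$. The remaining set $I$, which includes the block set aside, satisfies

$$\|G_Ih_I\|=\|G_jh_j\|\le\|G_I\|\,\|h_I\|/\sqrt{L-K-1}.$$

For the upper bounds, let the rows of $G$ be an orthonormal basis of the space $\mathcal N$ in Lemma B.1.1, written in orthonormal coordinates on each $V_i$. Then $\|G_I\|\le1$. For $\nu\in\mathcal N$ and $j\notin I$, regularity gives $\|\nu_j\|\le\kappa\sqrt L\,\|\nu_I\|$. Hence $\operatorname{cond}(G)\le\sqrt{1+K\kappa^2L}$. Now use Proposition B.5.1 and (C.2). $\square$

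### E.3 Comparison to earlier results

Worst-case conditioning under erasures was studied by Fickus and Mixon [5], whose well-conditioned frames keep spare vectors after the erasures. With nothing to spare, Fahim and Cadambe [3] obtain condition number $O(L^{2K})$, and Ramamoorthy and Tang [13] obtain $O(L^{K+5.5})$. Corollary E.2.1 replaces these exponents by the optimal value $1/2$ for every fixed $K$. Their codes are explicit and have block size at most two, whereas ours are nonexplicit and need large blocks.

Angles independent of $L$ follow from classical constructions for $K\le2$, as in Example D.2.1. We know of no earlier construction for any $K\ge3$. The idea of making all small subfamilies unitarily equivalent appears in [4], by means of permutation symmetry. Remark B.3.1 shows why our construction uses an order instead.

Several ingredients are borrowed.

- Lemma B.1.1 is a form of Naimark complementation.
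- The triangular pattern is the Jordan–Wigner string over $\mathbb F_p$. Its compression is a standard approximate-rank argument; see [1].
- The mixing condition is essentially the spectral gap condition of Kwok, Lau and Ramachandran [9]. Its link to the existence of an invertible substitution comes from operator scaling [6].
- Step 1 adapts the Fock space estimates behind Lehner's formula [10].
- Least singular values of random substitutions into a fixed pencil are studied in [7]. Here we need a bound that is polynomial in the size of the pencil too.
- Lemma C.1.1 is a quantitative ping-pong argument on flags.

### E.4 What remains open

For $K\ge3$, our results place $\inf_L\sup_d s(L,K,d)$ between $K^{-CK}$ and $(K+1)^{-1/2}$. We do not determine its order in $K$.

For fixed $K$, an angle independent of $L$ requires $d=\Omega(\log L)$ and is attained with $d=\exp(O(L^\delta))$. We do not know whether a dimension polynomial in $L$ suffices when $K\ge3$.

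## Table of Symbols and Notations

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_F,\ \lVert\cdot\rVert_*$ | Euclidean or spectral norm, Frobenius norm, nuclear norm |
| $L,\ K,\ d$ | Number of subspaces, number taken out, their dimension |
| $\theta,\ s(L,K,d)$ | Take-$K$-out angle, and the best $\sin\theta$ in $\mathbb R^{(L-K)d}$ |
| $V_i,\ \kappa$ | Dual family in $\mathbb R^{Kd}$ and its regularity constant |
| $A,\ c,\ T$ | Ordered pattern, its width, its number of distinct $K\times K$ principal submatrices |
| $B_g,\ m$ | Coefficient matrices in (B.1) and their size |
| $a_g,\ q,\ M(a)$ | Substituted matrices, their size, and $\sum_gB_g\otimes a_g$ |
| $\Phi,\ \varepsilon,\ \gamma$ | The map $X\mapsto\sum_gB_gXB_g^T$, its imbalance and its gap |
| $\mu,\ \bar\mu$ | Minimax subspace incoherence and its data-free upper bound |
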